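# The Exchange Rate Between Type and Dimension of Noisy Steerable Features in 3D Equivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an equivariant graph neural network (GNN) gain from steerable features of higher type when the feature dimension is fixed? We study this question for SO(3)-equivariant networks with arbitrary, possibly randomized, layers. Features have root mean square at most one and are read with independent Gaussian errors of size $\sigma$. For highest types $L,K\ge1$, the *exchange rate* is the least factor by which a large feature dimension must grow for type-$K$ networks to match type-$L$ networks uniformly over invariant tasks, allowing a fixed number of extra layers.

We consider connected, non-complete graphs whose coordinates have a probability density. If the graph has a bridge between two non-leaf nodes, the rate tends to $\max\{1,L^2/K^2\}$ as $\sigma\to0$, and no graph has a larger limiting rate. If $L>K$ and the minimum degree is at least two, the rate equals $1$ exactly when the square of the graph is rigid in $\mathbb R^3$. Otherwise it is at least $L^2/(K(K+1))$.

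Under worst-case relative errors of size $u\le 1/(2L)$, dimension cannot replace type. The longest straight chain whose two ends can be compared has length $\Theta(L/u)$, even with unlimited dimension and depth.

## 1 Introduction

Rotating a molecule leaves its energy unchanged and rotates its forces. Equivariant GNNs build in this symmetry by storing steerable features, which are direct sums of irreducible representations of SO(3) of types $l=0,\dots,L$. Some architectures stop at vectors [7], while others use higher types [8; 9]. A type-$l$ channel occupies $2l+1$ coordinates, so a designer with a fixed budget must choose between more channels and higher types.

### 1.1 Remarks on earlier studies

Wang et al. [1] made this choice a theoretical question. They showed that, on inputs of full rank, a $d$-dimensional steerable feature corresponds to $d$ invariants, whatever its types. They deduced that feature spaces of equal dimension are interchangeable on fully connected graphs. They also proposed that raising $L$ at constant dimension may bring no benefit in general, **leaving open the case of sparse graphs with faithful representations.**

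Later work supports low types. Vector features separate generic connected graphs [4], and they separate all point clouds when the graph is complete [5]. The known advantages of higher types concern symmetric inputs [2; 3] or readouts of bounded polynomial degree [6]. **These results do not say how much dimension a type is worth.**

That question needs a model in which dimension is a resource. With exact reals and unrestricted layers, one scalar can encode any finite list of invariants. We therefore normalize the features and perturb them when they are read, as is done in the study of information flow in deep networks [10]. The layers remain unrestricted, so that we measure what the features can carry.

### 1.2 Our contributions

The first three results concern the Gaussian model at large dimension, on connected non-complete graphs with absolutely continuous coordinates and highest types $L,K\ge 1$.

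- We prove a coding theorem that converts any type-$L$ network into a type-$K$ network of the same depth. The dimension grows by a factor that tends to $\max\{1,L^2/K^2\}$ as $\sigma\to0$.
- We show that this factor is optimal on every graph with a rotatable bond. **On such graphs, at high precision, one dimension of type $L$ is worth exactly $L^2$ dimensions of type 1.** The inputs are generic and the outputs are invariant.
- Among graphs of minimum degree at least two, we determine where the proposal of [1] holds in this model. **Dimension alone decides if and only if the square of the graph is rigid.**
- Under worst-case relative errors, we prove a non-asymptotic separation on straight chains. **The highest type limits how far orientation can travel, regardless of dimension and depth.**

## 2 Background

**Steerable vector spaces.** Let $V_l$ be the real irreducible representation of SO(3) of dimension $2l+1$. It is faithful for $l\ge1$. A *feature space* $V$ is a finite orthogonal direct sum of such representations, and its *highest type* is the largest $l$ that occurs. We write $\rho$ for the action. The sum of $\lfloor d/\dim V\rfloor$ copies of $V$ is denoted by $V[d]$ and has dimension $d-O(1)$.

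For $\omega\in\mathbb R^3$, let $e^\omega$ be the rotation by the angle $|\omega|$ about $\omega$, and let $J_\omega=\frac{d}{dt}\rho(e^{t\omega})|_{t=0}$. If the highest type is $L$, then $\|J_\omega\|=L|\omega|$.

**Geometric graphs.** Fix a connected simple graph $G$ with $N\ge3$ nodes, neighborhoods $\mathcal N_i$ and maximum degree $\Delta$. Its spatial embedding $X=[x_1,\dots,x_N]$ has law $\mu$. The *star* of node $i$ is the multiset of vectors $x_{ij}=x_i-x_j$, $j\in\mathcal N_i$. A *rotatable bond* is a bridge of $G$ neither of whose endpoints is a leaf.

**Rigidity.** The square $G^2$ joins all pairs of nodes at graph distance at most two. Its edge lengths record the bond lengths and bond angles of $G$. We call $G^2$ *rigid* if the map from $X$ to these lengths has a differential of rank $3N-6$ at some $X$, and hence at almost every $X$.

We use the molecular theorem [21; 22]: *if $G$ has minimum degree at least two, then $G^2$ is rigid if and only if $5G$ contains six edge-disjoint spanning trees.* Here $5G$ has five parallel copies of each edge of $G$.

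**Noisy geometric GNNs.** A *$(V,d,T)$-network* has $T$ layers. In the first layer, each node sees only its star. In layer $t\ge2$, node $i$ also obtains the *reads*

$$y_{ij}=f_j^{(t-1)}+\sigma Z_{ij}^{(t)},\qquad j\in\mathcal N_i\cup\{i\},$$

where the $Z_{ij}^{(t)}$ are independent standard Gaussian vectors. It computes

$$f_i^{(t)}=\mathrm{LAYER}_t\big(y_{ii},\{\!\!\{(y_{ij},x_{ij})\mid j\in\mathcal N_i\}\!\!\}\big).$$

For $t<T$ we require $f_i^{(t)}\in V[d]$ and $|f_i^{(t)}|^2\le d$. The last layer instead returns an invariant output $o_i$, which is a finite list of reals.

Layers are arbitrary measurable maps shared by all nodes. They may use randomness that is independent across nodes and layers, and they must be equivariant in distribution. This is the 1-hop scheme of [1; 2], with normalization and read errors added.

**Exchange rate.** A *task* is a measurable loss $\ell(X,o)\in[0,1]$ that is invariant under rotations and translations of $X$. Let $\mathcal R(V,d,T;\ell)$ be the infimum of $\mathbb E\,\ell$ over $(V,d,T)$-networks. Call $r>0$ *sufficient* for replacing $V$ by $W$ if there is $T_0\ge0$ such that, for every $T$,

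$$\limsup_{d\to\infty}\ \sup_\ell\ \big[\mathcal R(W,rd,T+T_0;\ell)-\mathcal R(V,d,T;\ell)\big]\le0 .$$

The *exchange rate* $r_\sigma(V\to W)$ is the infimum of the sufficient $r$. Thus rate $1$ means that an arbitrarily small relative increase in dimension suffices.

## 3 Main theory

Throughout, $V$ and $W$ have highest types $L\ge1$ and $K\ge1$, and

$$\kappa=\max\{1,L^2/K^2\}.$$

**Steerable features and the orientation they carry.** Wang et al. write a feature as $f=\rho(g)\lambda$, with a frame $g$ and an invariant part $\lambda$ [1, Lemma 1]. On a sparse graph the reader need not know $g$, so the feature must carry both parts. Define

$$A_f\,\omega=J_\omega f,\qquad F(f)=A_f^\top A_f\in\mathbb R^{3\times3}.$$

Then $F(f)/\sigma^2$ is the Fisher information of one read about a rotation of $f$. For a positive semidefinite $3\times 3$ matrix $M$, put

$$h_l(M)=\max\{\operatorname{tr}(MF(f)) : f\in V_l,\ |f|=1\}.$$

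The following lemma is the source of the constant $\kappa$.

**Lemma 1.** *Let $M\succeq0$, and let $f$ lie in a feature space of highest type $L$.*

1. *We have $l^2\|M\|\le h_l(M)\le l(l+1)\|M\|$, with equality on the left if $M$ has rank at most one. Moreover, $\operatorname{tr}(MF(f))\le h_L(M)|f|^2$.*
2. *We have $h_L(M)\le\kappa\,h_K(M)$.*
3. *If $|f|\le1$, there is $p\in V_K^{\oplus(2K+1)}$ with $|p|^2\le\kappa$ and $F(p)\succeq F(f)$.*

All proofs are in Appendix A.

### 3.1 Exchanging type for dimension

Let $r^*_\sigma$ be the unique $r>\kappa$ satisfying

$$\Big(1+\frac{r-\kappa}{r\sigma^2}\Big)^{r}=1+\frac{\Delta+1}{\sigma^2}.\tag{1}$$

The left side increases with $r$. Bernoulli's inequality gives $r_\sigma^*<\kappa+\Delta+1$. For fixed $r>\kappa\ge1$, the left side grows like $\sigma^{-2r}$ as $\sigma\to0$, so $r^*_\sigma\to\kappa$.

**Theorem 1.** *Suppose that the nodes almost surely have distinct positions. Then every $r>r_\sigma^*$ is sufficient, with $T_0=0$.*

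The simulating network sends the invariant part digitally and sends the frame by a reference signal, called a *pilot*. Each reader then makes a small rotational error, whose effect is as large as the noise in three directions. The writer removes exactly that much variance in advance. Lemma 1 guarantees that there is enough variance to remove.

**Theorem 2.** *Suppose that $\mu$ has a density, and let $\sigma>0$.*

1. *If $G$ is not complete, then $r_\sigma(V\to W)\ge1$.*
2. *If $G^2$ is not rigid, then $r_\sigma(V\to W)\ge L^2/(K(K+1))$.*
3. *If $G$ has a rotatable bond, then $r_\sigma(V\to W)\ge L^2/K^2$.*

Combining the two theorems gives the exact limiting rate.

**Corollary 1.** *If $\mu$ has a density and $G$ has a rotatable bond, then $\kappa\le r_\sigma(V\to W)\le r^*_\sigma$. In particular,*

$$\lim_{\sigma\to0}r_\sigma(V\to W)=\max\{1,L^2/K^2\}.$$

The limit depends only on the highest types, and not on the multiplicities. It orders the types strictly: **a higher type replaces a lower one at vanishing relative cost, while the reverse replacement costs the square of their ratio.** The convergence is fast. For $L=2$, $K=1$, $\Delta=20$ and $\sigma=10^{-2}$, equation (1) places the rate in $[4,4.01]$.

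### 3.2 Graphs on which dimension alone decides

**Theorem 3.** *Suppose that $\mu$ has a density, $G$ has minimum degree at least two, and $G^2$ is rigid. Then, for every $\sigma>0$, every $r>1$ is sufficient, with $T_0=\operatorname{diam}(G)+2$.*

On such a graph, coarse estimates of the relative frames can be refined using invariant data alone. The conversion of [1, Corollary 3] can then be applied at each node.

Since $L^2>K(K+1)$ whenever $L>K$, Theorems 2 and 3 and the molecular theorem give a characterization.

**Corollary 2.** *Let $G$ be non-complete with minimum degree at least two, let $\mu$ have a density, and let $L>K\ge1$ and $\sigma>0$. The following are equivalent:*

1. *$r_\sigma(V\to W)=1$;*
2. *$G^2$ is rigid;*
3. *$5G$ contains six edge-disjoint spanning trees.*

For example, vectors replace type $L\ge2$ at rate $1$ on a ring of six nodes. On a ring of seven nodes the rate is at least $L^2/2$.

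### 3.3 Worst-case errors on chains

Independent errors can be averaged, which is why dimension can substitute for type. Now let the layers be deterministic, and let each read of $f$ return an arbitrary vector within distance $u|f|$ of $f$. No normalization is needed. A network *separates* two inputs if its sets of possible outputs on them are disjoint.

We use a version of the $k$-chains of [1; 2]. Place a path of nodes $0,\dots,k$ at the points $x_i=i\,e_3$. Attach a leaf to node $0$ at $x_0+2e_1$. Attach a leaf to node $k$ at $x_k+3e_1$ (*cis*) or at $x_k-3e_1$ (*trans*).

**Theorem 4.** *Let $L\ge1$ and $0<u\le1/(2L)$.*

1. *If $k\ge\pi L/u$, no network of highest type at most $L$ separates cis from trans, whatever its dimension and depth.*
2. *If $1\le k\le L/(2u)$, a network with features in $V_1\oplus V_L$ and $k+1$ layers separates them.*

**Some remarks.** Theorems 1 and 3 concern the existence of networks. They do not bound the cost of evaluating or training a layer. The tasks in Theorem 2 depend on $d$, and those for parts 2 and 3 require angular resolution of order $d^{-1/2}$. Theorem 4, by contrast, concerns a half turn.

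The separations between types use the fact that different readers make different errors. A corrupted copy seen identically by two nodes could itself serve as a common frame, and we make no claim about that model.

## 4 Additional related works

**Reference frames as a resource.** The distinction between invariant and directional information is standard in quantum information [14]. The closest antecedent of our quadratic law is Yang, Chiribella and Hu [15], who study conversions between rotated quantum states, and between rotation gates, of different spins. Rates quadratic in the spin appear there. Our setting requires the simulation of a classical channel that carries data and orientation together to several readers, and our rate depends on the graph.

**Channel simulation.** Comparing channels by simulation goes back to Shannon [16]. The digital step in Theorem 1 is a reverse Shannon argument [17], implemented by rejection sampling [18]. Theorem 2 uses the composition argument for Gaussian experiments from [20].

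**Bandwidth, frames and precision.** Loukas [11] treats the width of a GNN as communication bandwidth. Passing features between local frames is the basis of [23]. The gradual twist in Theorem 4 adapts the shifting argument for clock synchronization [24]. Low-precision implementations of equivariant networks are developed in [12; 13].

## 5 Concluding remarks

In the Gaussian model, a noisy steerable feature carries two resources. Its invariant capacity is governed by its dimension, as [1] anticipated. Its orientational capacity grows with the square of its highest type, and it matters when the graph can flex with all bond lengths and angles fixed.

Two cases remain open. For flexible graphs without a rotatable bond, our bounds as $\sigma\to0$ differ by a factor of at most $(K+1)/K$. For graphs with leaves and a rigid square, we have only the general bounds of Theorem 1 and Theorem 2(1).

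## A Missing proofs

Asymptotic notation refers to $d\to\infty$ with $G,X,V,W,\sigma,T$ fixed. It is uniform over networks and features, and $O_P$ denotes a bound in probability. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

### A.1 Proof of Lemma 1

*Part 1.* After a rotation, assume that $M=\operatorname{diag}(M_1,M_2,M_3)$. Then $h_l(M)$ is the largest eigenvalue of $\sum_aM_a(-J_{e_a}^2)$ on $V_l$. The three operators $-J_{e_a}^2$ are positive semidefinite, each has largest eigenvalue $l^2$, and their sum is $l(l+1)I$. This gives the bounds and the equality case.

As $l(l+1)\le(l+1)^2$, the function $h_l(M)$ is nondecreasing in $l$. The last claim follows because $F$ is additive over irreducible summands.

*Part 2.* For $L\le K$, this is the monotonicity just proved. Let $L>K$.

Realize the complexification of $V_l$ as $\operatorname{Sym}^{2l}(\mathbb C^2)$. There $-J_{e_a}^2=\big(\sum_{n=1}^{2l}s_a^{(n)}\big)^2$, where $s_a^{(n)}$ is half a Pauli matrix acting on the $n$th factor. Put $m=\operatorname{tr}M/4$ and $B=\sum_aM_as_a^{(1)}s_a^{(2)}$. Let $b_l$ be the maximum of $\langle\psi,B\psi\rangle$ over unit symmetric tensors $\psi$ of order $2l$. Expanding the square gives

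$$h_l(M)=2l\,m+2l(2l-1)\,b_l .$$

The inclusion $\operatorname{Sym}^{2L}\subset\operatorname{Sym}^{2K}\otimes(\mathbb C^2)^{\otimes(2L-2K)}$ gives $b_L\le b_K$. Also $b_K\le\|B\|\le m$. Hence

$$\frac{h_L(M)}{4L^2}\le b_K+\frac{m-b_K}{2L}\le b_K+\frac{m-b_K}{2K}=\frac{h_K(M)}{4K^2}.$$

*Part 3.* For $p=(p_1,\dots,p_{2K+1})$, the matrix $F(p)$ is a linear function of $\sum_np_np_n^\top$. This sum ranges over all positive semidefinite operators on $V_K$. Therefore $\mathcal C=\{F(p):|p|^2\le\kappa\}$ is compact and convex.

Suppose that $F(f)$ lies outside the closed convex set $\{C-P: C\in\mathcal C,\ P\succeq0\}$. A separating functional is given by a matrix $M$, which must be positive semidefinite. It satisfies $\operatorname{tr}(MF(f))>\kappa h_K(M)$, contradicting parts 1 and 2. ∎

### A.2 Pilots, digital messages and local frames

A *pilot* is a vector with trivial stabilizer in a fixed feature space. By faithfulness, an orthonormal basis of $V_K$, rescaled, gives a unit pilot $p_0\in V_K^{\oplus(2K+1)}$.

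**Lemma 2.** *For each pilot $p$, we have $F(p)\succ0$, and there is an equivariant randomized estimator $\hat g$ with the following property. As $\epsilon\to0$,*

$$\hat g(\rho(g)p+\epsilon Z)=g\,e^\delta,\qquad\delta=\delta_0+O_P(\epsilon^2),\qquad \delta_0\sim N(0,\epsilon^2F(p)^{-1}),$$

*where $\delta_0$ is a linear function of $Z$.*

*Proof.* The map $g\mapsto\rho(g)p$ is an embedding, so $A_p$ is injective. On an invariant tubular neighborhood of the orbit, define $\hat g$ by nearest-point projection. Elsewhere let it be Haar distributed.

The projection is smooth, and its derivative at $p$ is the orthogonal projection onto the range of $A_p$. Taylor's theorem gives the claim with $\delta_0=\epsilon F(p)^{-1}A_p^\top\rho(g)^{-1}Z$. ∎

**Lemma 3.** *Let $r,\beta>0$ and $0<C<\frac r2\log(1+\frac{\beta}{r\sigma^2})$. For large $d$, there are at least $e^{Cd}$ codewords $c_m\in W[rd]$ with $|c_m|^2\le\beta d$. An invariant decoder recovers $m$ from $\rho(g)c_m+\sigma Z$ with error probability $o(1)$, uniformly in $m$ and $g$.*

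*Proof.* For small $\eta>0$, reserve $O(1)$ coordinates for $\sqrt{\eta d}\,p_0$. In the other coordinates, Shannon's theorem for the Gaussian channel [19, Chapter 9] provides $e^{Cd}$ words $c$ of squared norm at most $(\beta-\eta)d$, with maximal error probability $\epsilon_d\to0$.

The decoder estimates $\hat g=ge^\delta$ from the pilot and applies $\rho(\hat g)^{-1}$ to the other coordinates. It obtains $\rho(e^{-\delta})c+\sigma Z'$, where $Z'$ is standard Gaussian and independent of $\delta$. The word is displaced by a distance $b\le K|\delta||c|=O_P(1)$. By Cauchy–Schwarz applied to the likelihood ratio, such a displacement raises the error probability to at most $\sqrt{\epsilon_d}\,e^{b^2/2\sigma^2}$. ∎

A node *sends a message digitally* by writing its codeword in a Haar-random frame, which is an equivariant operation. The lemma applies to $V$ as well as to $W$. A message of $O(\log d)$ bits needs only an arbitrarily small fraction of the dimension and squared norm.

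Real numbers are sent by rounding to $d^{-1}\mathbb Z\cap[-d,d]$. Whenever a construction below meets data that it cannot interpret, the node writes $0$.

**Lemma 4.** *Fix $q\ge1$. Let $n=d-O(1)$, and let $\lambda\in\mathbb R^n$ satisfy $|\lambda|^2\le d$. Put $P_\lambda=N(\lambda,\sigma^2I)^{\otimes q}$. Let $Q$ be the law of $(Z_0+\sigma Z_1,\dots,Z_0+\sigma Z_q)$ for independent standard Gaussians $Z_a$. Under $P_\lambda$,*

$$\log\frac{dP_\lambda}{dQ}\le\frac d2\log\Big(1+\frac q{\sigma^2}\Big)+O_P(\sqrt d).$$

*Proof.* The two laws differ only in $\bar y=q^{-1/2}\sum_ay_a$. The log-likelihood ratio is

$$\frac n2\log\Big(1+\frac q{\sigma^2}\Big)+\frac{|\bar y|^2}{2(q+\sigma^2)}-\frac{|\bar y-\sqrt q\lambda|^2}{2\sigma^2}.$$

The last two terms together have mean at most $O(1)$ and variance $O(d)$. ∎

**Local frames.** Call $X$ *generic* if its pairwise distances are distinct, no three nodes are collinear, and the length map of $G^2$ has maximal rank at $X$. Generic embeddings form an open set of full measure.

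At a non-leaf node $i$, Gram–Schmidt on the two shortest vectors of the star, followed by a cross product, defines an equivariant frame $g_i\in\mathrm{SO}(3)$. For the analysis, a leaf is assigned the frame of its neighbor. The relative frames $R_{ij}=g_i^{-1}g_j$ are smooth invariant functions of a generic $X$.

Generic embeddings modulo rotations and translations form a manifold of *shapes* of dimension $3N-6$. If $\mu$ has a density, so does the law of the shape. Take a sufficiently small coordinate box around a shape in the support. It has positive probability, and on it the edge lengths of $G$ range over disjoint bounded intervals. We call this a *small box*. On a small box, every node can identify itself and its neighbors from its star, so a network may give different instructions to different nodes.

### A.3 Proof of Theorem 1

Put $q=\Delta+1$. Since $r>r^*_\sigma$, we can choose $\eta,\beta>0$ with $\kappa+\eta+\beta\le r$, together with $r'<r$ and constants $C_1,C_2,C_3$, such that

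$$\tfrac12\log\Big(1+\frac q{\sigma^2}\Big)<C_1<C_2<C_3<\frac{r'}2\log\Big(1+\frac\beta{r'\sigma^2}\Big).$$

We replace each feature of a given $(V,d,T)$-network, together with its at most $q$ reads.

**Step 1: a finite set of pilots.** Let $\mathcal P$ consist of the pilots $(p',\sqrt\eta\,p_0)$, where $p'$ runs through a fine finite net of the ball $|p'|^2\le\kappa$ in $V_K^{\oplus(2K+1)}$.

By Lemma 1(3) and $F(p_0)\succ0$, there is $c>0$ with the following property. For every $\lambda\in V[d]$ with $|\lambda|^2\le d$, some $p\in\mathcal P$ satisfies $F(p)\succeq F(\lambda)/d+cI$. As $F(\lambda)/d\preceq L^2I$, this implies

$$F(\lambda)\preceq\gamma\,d\,F(p),\qquad\gamma=(1+c/L^2)^{-1}<1.\tag{2}$$

**Step 2: removing variance in advance.** Suppose that node $j$ would write $f$. It draws a Haar-random $g$, sets $\lambda=\rho(g)^{-1}f$, and takes the first $p\in\mathcal P$ satisfying (2). Define

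$$\Sigma=\frac{\sigma^2}{d}F(p)^{-1},\qquad\Gamma=\sigma^2I-A_\lambda\Sigma A_\lambda^\top .$$

The matrix $A_\lambda\Sigma A_\lambda^\top$ has rank at most three. Its nonzero eigenvalues are those of $\Sigma^{1/2}F(\lambda)\Sigma^{1/2}$. Hence (2) gives

$$(1-\gamma)\sigma^2I\preceq\Gamma\preceq\sigma^2I.\tag{3}$$

**Step 3: sampling from a table.** Let $P=N(\lambda,\Gamma)^{\otimes q}$. By (3) and the rank bound, $dP/dP_\lambda\le(1-\gamma)^{-3q/2}$. Lemma 4 therefore shows that $dP/dQ\le e^{C_1d}$ with $P$-probability $1-o(1)$.

Take a table of $\lceil e^{C_2d}\rceil$ independent samples from $Q$, known to all nodes. The writer scans the table and accepts each entry with probability $\min\{1,e^{-C_1d}\,dP/dQ\}$, stopping at the first acceptance.

The measure $\min\{P,e^{C_1d}Q\}$ has mass $1-o(1)$. Each trial thus succeeds with probability $(1-o(1))e^{-C_1d}$, and some entry $(w_1,\dots,w_q)$ is accepted with probability $1-o(1)$. Averaged over the table, the law of this entry is the normalization of $\min\{P,e^{C_1d}Q\}$. It is within $o(1)$ of $P$ in total variation.

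Different writers need independent tables, although they share a layer map. We provide $d$ independent tables for each layer and let every writer choose one uniformly. With probability $1-O(1/d)$, no table is used twice.

**Step 4: writing and reading.** The writer forms a message containing:

- the indices of $p$, of the table and of the accepted entry;
- the rounded vectors $g^{-1}x_{ij}$, $i\in\mathcal N_j$, in a uniformly random order.

For large $d$ there are at most $e^{C_3d}$ messages. The writer sends its message digitally in $W[r'd]$ with squared norm at most $\beta d$. In $O(1)$ further coordinates it writes $\sqrt d\,\rho(g)p$. The whole feature lies in $W[rd]$ and has squared norm at most $rd$.

A reader $i$ decodes the message and obtains $\hat g_i=ge^{\delta_i}$ from the pilot. If $i\ne j$, it finds the position $a$ of the listed vector nearest to $\hat g_i^{-1}x_{ij}$. If $i=j$, it takes $a=q$. It uses $\rho(\hat g_i)w_a$ as its simulated read of $f$.

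The nodes have distinct positions. So, with probability $1-o(1)$, all readers decode correctly and find their own, distinct, indices $a$. At a cost of $o(1)$ in total variation, we may therefore analyze an ideal process. In it, decoding is always correct and the $w_a$ are independent with law $N(\lambda,\Gamma)$. Given $f$ and $g$, the errors $\delta_i$ are independent of each other and of the $w_a$.

**Step 5: the frame error restores the variance.** Consider one reader, with error $\delta$ and sample $w$. Lemma 2 gives $\delta=\delta_0+O_P(1/d)$ with $\delta_0\sim N(0,\Sigma)$. Given $\delta$ and $\delta_0$, the vector $\rho(e^\delta)w$ is Gaussian. Since $|\lambda|\le\sqrt d$, its mean is

$$\rho(e^\delta)\lambda=\lambda+A_\lambda\delta_0+O_P(d^{-1/2}).$$

Its covariance is $\rho(e^\delta)\Gamma\rho(e^\delta)^\top$. This differs from $\Gamma$ by $O_P(d^{-1/2})$ in Frobenius norm, because $\sigma^2I-\Gamma$ has rank at most three and bounded norm, and $\|\rho(e^\delta)-I\|\le L|\delta|$.

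By (3), the Gaussian relative entropy formula and Pinsker's inequality, this conditional law is within $o_P(1)$ of $N(\lambda+A_\lambda\delta_0,\Gamma)$ in total variation. Averaging over $\delta_0$ gives

$$N(\lambda,\ \Gamma+A_\lambda\Sigma A_\lambda^\top)=N(\lambda,\sigma^2I).$$

After multiplication by $\rho(g)$, the simulated reads are jointly within $o(1)$ of independent samples from $N(f,\sigma^2I)$, uniformly in $f$.

**Step 6: the network.** Each new layer produces the simulated reads, applies the original layer, and encodes the result. The first layer has nothing to decode and the last has nothing to encode. For fixed tables these layers are equivariant: a rotation $h$ of the input is matched by $g\mapsto hg$, which leaves the message unchanged.

Replace the $N(T-1)$ features one at a time. Averaged over the tables, the output law then differs from the original one by at most $\epsilon_d(X)\to0$, where $\epsilon_d$ does not depend on the network. For every task, some fixed choice of tables therefore increases the risk by at most $\mathbb E\min\{1,\epsilon_d(X)\}$. This tends to zero by dominated convergence. ∎

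### A.4 Proof of Theorem 2

**Part 1.** Let $r<1$. Choose non-adjacent nodes $i$ and $k$, and a neighbor $j$ of $k$. Put $\tau=|x_{jk}|$ and $n=|\mathcal N_i|+1$. Choose constants with

$$\frac{nr}2\log(1+\sigma^{-2})<C_1<C<\frac n2\log(1+\sigma^{-2}).$$

Fix a small box $B$. The loss is $1$ if the shape lies in $B$ and $o_i\ne m:=\lfloor\tau e^{Cd}\rfloor$. Otherwise it is $0$.

A $V$-network achieves risk $o(1)$ as follows. Node $k$ computes $m$ from its star and splits it into $n$ pieces, each small enough for Lemma 3 with $r=\beta=1$. One piece is assigned to each node of $\mathcal N_i\cup\{i\}$. The pieces travel one at a time along a spanning tree rooted at $k$, deepest target first, so no route meets a node that already holds its piece. Each target keeps rewriting its piece. Finally, node $i$ reads all the pieces. The depth does not depend on $d$.

Now take a $W$-network of dimension $rd$ and any depth. Let $s$ consist of all positions except $x_k$, together with the direction of $x_{jk}$. Then $s$ determines the star of $i$, and $\tau$ has a conditional density $\nu(\tau\mid s)$.

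Apply Lemma 4, with $q=1$ and $nrd$ in place of $d$, to the last $n$ reads of node $i$. Let $\pi_s$ be the law of $o_i$ when these reads are drawn from $Q$. Then

$$\Pr(o_i=m\mid X)\le o(1)+e^{C_1d}\,\pi_s(\{m\}).$$

Each value of $m$ corresponds to an interval of $\tau$ of length $e^{-Cd}$. Thus, for every $A>0$,

$$\Pr(o_i=m)\le\Pr\big(\nu(\tau\mid s)>A\big)+o(1)+Ae^{(C_1-C)d}.$$

Let $d\to\infty$ and then $A\to\infty$. The risk tends to $\mu(B)>0$, so $r$ is not sufficient.

**Parts 2 and 3.** We treat both parts together.

*Step 1: a motion that no star can see.* If $G^2$ is not rigid, the rank theorem gives a small box $B$ with coordinates $(s,\tau)$, $\tau\in\mathbb R$, on which the edge lengths of $G^2$ do not depend on $\tau$. For part 3, choose $\tau$ to be the angle by which one side of the rotatable bond is turned about that bond. This changes the shape, because both sides contain nodes off the axis.

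The vectors $g_i^{-1}x_{ij}$ do not depend on $\tau$. Indeed, at a non-leaf node, the lengths of $G^2$ determine the Gram matrix of the star. This determines these vectors up to the signs of their third coordinates, and continuity does the rest. A leaf inherits the property from its neighbor.

Define $\omega_{ij}\in\mathbb R^3$ by $R_{ij}(\tau+t)=R_{ij}(\tau)\,e^{t\omega_{ij}+o(t)}$. These vectors cannot all vanish at a point. If they did, connectivity would give all frames the same angular velocity, and the velocity of $X$ would be an infinitesimal rigid motion. Put

$$M_j=\sum_{i\in\mathcal N_j}\omega_{ij}\omega_{ij}^\top,\qquad H_l=\sum_jh_l(M_j),$$

where $H_l$ is evaluated at the center of $B$.

Lemma 1(1) gives $H_L/H_K\ge L^2/(K(K+1))$. For a rotatable bond, only its two endpoints have $M_j\ne0$, and both matrices have rank one. In that case $H_L/H_K=L^2/K^2$. It remains to show that no $r<H_L/H_K$ is sufficient.

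Fix such an $r$ and any $T_0$. Choose $\epsilon>0$ and $T\ge2$ with

$$a_W^2:=r(H_K+\epsilon)\frac{T+T_0-1}{T-1}\ <\ H_L-\epsilon=:a_V^2 .\tag{4}$$

Set $b=\sigma/\sqrt{(T-1)d}$. We compare the shapes $\xi=(s,\tau)$ and $\xi'=(s,\tau+b)$. In the next two steps we shrink $B$ about its center, independently of $d$.

*Step 2: every $W$-network.* Write $\lambda_j=\rho(g_j)^{-1}f_j$. In its own frame, node $i$ sees a star that does not depend on $\tau$, and reads with laws $N(\rho(R_{ij})\lambda_j,\sigma^2I)$. By equivariance, the law of the variables $\lambda_j$ and of the outputs depends on $\tau$ only through the $R_{ij}$. Note that $R_{ii}=I$.

For given $\lambda_j$, the means of all reads in one layer differ between $\xi$ and $\xi'$ by a vector of squared norm

$$\begin{aligned}
\sum_j\sum_{i\in\mathcal N_j}\big|\big(\rho(R_{ij}(\xi'))-\rho(R_{ij}(\xi))\big)\lambda_j\big|^2
&\le b\int_\tau^{\tau+b}\sum_j\operatorname{tr}\big(M_j(s,t)F(\lambda_j)\big)\,dt\\
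&\le b^2\,rd\,(H_K+\epsilon)=:\sigma^2v^2 .
\end{aligned}$$

The first inequality is Cauchy–Schwarz. The second follows from Lemma 1(1) once $B$ is small enough.

Any two Gaussians with covariance $\sigma^2I$ and means at distance at most $\sigma v$ are the images of $N(0,1)$ and $N(v,1)$ under a common Markov kernel. To see this, rescale along the line joining the means and add independent noise.

Apply this in each of the $T+T_0-1$ reading layers, conditionally on the past. The outputs at $\xi$ and $\xi'$ are then produced by a common kernel from two standard Gaussian vectors whose means are at distance $v\sqrt{T+T_0-1}=a_W$. By the Neyman–Pearson lemma, the two error probabilities of any test between $\xi$ and $\xi'$ sum to at least $2\Phi(-a_W/2)$.

*Step 3: one $V$-network.* Let $p_j\in V_L$ be a unit vector attaining $h_L(M_j)$ at the center of $B$, and let $\eta>0$ be small. Pendant edges have $\omega_{ij}=0$, so leaves take no part.

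In layers $1,\dots,T-1$, every non-leaf node $j$ writes $\sqrt{(1-\eta)d}\,\rho(g_j)p_j$ in one channel. Every non-leaf node $i$ sums its reads of that channel in its own frame, separately for each non-leaf neighbor. It stores the running sums digitally, using squared norm at most $\eta d$, and finally outputs them.

Up to rounding errors $O(1/d)$ and an event of probability $o(1)$, the joint output is Gaussian. Its covariance is $(T-1)\sigma^2I$ and its mean is

$$z(\xi)=(T-1)\sqrt{(1-\eta)d}\,\big(\rho(R_{ij}(\xi))p_j\big)_{i,j}.$$

By Taylor's theorem, uniformly on $B$,

$$\frac{|z(\xi')-z(\xi)|^2}{(T-1)\sigma^2}=(1-\eta)\sum_j\operatorname{tr}\big(M_j(\xi)F(p_j)\big)+o(1).$$

This is at least $a_V^2$ when $\eta$ and $B$ are small and $d$ is large. Choosing the nearer of the two means then has error probability at most $\Phi(-a_V/2)+o(1)$.

*Step 4: the task.* Cut the $\tau$-axis into intervals of length $b$ and group them in consecutive pairs. This matches each shape with a partner at distance $b$ in the $\tau$ direction. Suppose that the shape $\xi$ and its partner $\bar\xi$ both lie in $B$. The loss is then $0$ if the output is strictly nearer to $z(\xi)$ than to $z(\bar\xi)$, and $1$ otherwise. For all other shapes the loss is $0$.

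The density of the shape on $B$, extended by zero, differs from its translate by $b$ by $o(1)$ in $L^1$. Step 2 therefore gives

$$\mathcal R(W,rd,T+T_0;\ell)\ge\mu(B)\,\Phi(-a_W/2)-o(1),$$

while Step 3 gives

$$\mathcal R(V,d,T;\ell)\le\mu(B)\,\Phi(-a_V/2)+o(1).$$

By (4), the difference stays above a positive constant. Hence $r$ is not sufficient. ∎

### A.5 Proof of Theorem 3

Fix a generic $X$ and $1<r'<r$. There are no leaves, so every node can compute its frame $g_i$ from its star.

**Step 1: collecting the geometry.** In the first layer, node $j$ writes $\sqrt d\,\rho(g_j)p_0$. In the second, Lemma 2 lets node $i$ estimate each $R_{ij}$ within $O_P(d^{-1/2})$. Its *record* lists, for every neighbor $j$, this estimate and the vector $g_i^{-1}x_{ij}$, both rounded. A record has $O(\log d)$ bits.

From then on, every node sends digitally the set of records that it knows. After $T_0$ layers, all nodes know all records with probability $1-o(1)$.

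The edge lengths of $X$ are distinct. So, for large $d$, two records belong to adjacent nodes exactly when they contain vectors whose lengths agree within $d^{-1/2}$. Every node thus recovers the graph and locates itself and its neighbors in it.

**Step 2: refining the frames.** By a common deterministic rule, each node selects a generic embedding $\hat X$ with rational coordinates such that:

- the stars of $\hat X$, in their own frames, agree with the records within $2/d$;
- the relative frames of $\hat X$ agree with the records within $d^{-1/4}$.

With probability $1-o(1)$, every embedding close enough to $X$ qualifies, so $\hat X$ exists.

Move $\hat X$ rigidly so that the position and frame of one node agree with those in $X$. Propagating along a spanning tree gives $\hat X-X=O(d^{-1/4})$. The stars determine the edge lengths of $G^2$, so these lengths agree within $O(1/d)$.

Embeddings with the chosen position and frame form a slice of dimension $3N-6$, transverse to the rigid motions. Since $G^2$ is rigid, its length map is an immersion of this slice at $X$, and hence is locally bi-Lipschitz. Therefore $\hat X-X=O(1/d)$. The relative frames of $\hat X$ thus satisfy $\hat R_{ij}=R_{ij}+O(1/d)$.

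**Step 3: simulation.** Fix a linear isometry $U:V[d]\to W[r'd]$, which need not be equivariant. Start the original network at layer $T_0+1$. When node $j$ would write $f$, it writes

$$\rho_W(g_j)\,U\,\rho_V(g_j)^{-1}f .$$

This is equivariant and has squared norm at most $d$. The node keeps the records digitally in the remaining coordinates.

On reading $y$ from node $j$, node $i$ sets $\hat g_j=g_i\hat R_{ij}$ and uses

$$\rho_V(\hat g_j)\,U^\top\rho_W(\hat g_j)^{-1}y$$

as its simulated read. As before, we may treat digital decoding as correct at a cost of $o(1)$. Given the past, the simulated reads are then independent Gaussians with covariance exactly $\sigma^2I$. Their means are $f+O(|f|/d)=f+O(d^{-1/2})$.

Each simulated read is therefore within $o(1)$ of a true read in total variation. The number of reads does not depend on $d$, so the output laws differ by $o(1)$, uniformly over networks. Dominated convergence over $X$ completes the proof. ∎

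### A.6 Proof of Theorem 4

**Part 1.** Let $g_i$ be the rotation by $i\pi/k$ about $e_3$, and give each leaf the rotation of its neighbor. At every node $i$, the trans star is $g_i$ times the cis star.

Let $f_i^{(t)}$ be the features of the error-free run on cis. We claim that $\rho(g_i)f_i^{(t)}$ are the features of an admissible run on trans. This holds in the first layer by equivariance. In later layers, let node $i$ read $\rho(g_i)f_j$ in place of the stored feature $\rho(g_j)f_j$. This is admissible, because

$$|\rho(g_i)f_j-\rho(g_j)f_j|\le\frac{\pi L}{k}|f_j|\le u|f_j| .$$

The whole input of node $i$ is then its cis input rotated by $g_i$, and the claim follows by induction. The last layer is invariant, so the two runs have the same outputs.

**Part 2.** Let $n$ be a unit vector along the chain. Each node on the axis finds $\pm n$ from its edges of length one. For a unit vector $v\perp n$, let $Y(v)\in V_L$ be the normalized harmonic polynomial

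$$x\mapsto\operatorname{Re}\big[((v+\mathrm i\,n\times v)\cdot x)^L\big].$$

It does not depend on the sign of $n$. Turning $v$ about $n$ by an angle $\phi$ turns $Y(v)$ by $L\phi$ in a fixed plane.

Put $\Psi(v)=(v,Y(v))$. A read of $\Psi(v)$ has error at most $\sqrt2u$. It therefore determines the phase of each component within $\alpha=\arcsin(\sqrt2u)\le3u$.

The measured phase of $Y(v)$ leaves $L$ candidates for $v$, spaced by $2\pi/L$. One of them is within $\alpha/L$ of $v$. That candidate is within $2\alpha\le3/L<\pi/L$ of the measured direction of the first component, so it is the nearest one. A read thus recovers $v$ equivariantly, with angular error at most $3u/L$.

In the first layer, node $0$ writes $\Psi(v)$, where $v$ points toward its leaf. All other nodes write $0$. Zero is read exactly, and a nonzero feature is never read as zero. Afterwards, a node on the axis with exactly one nonzero read decodes a direction $\hat v$ from it and writes $\Psi(\hat v)$. All other nodes write $0$.

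The signal first reaches node $i$ in layer $i+1$. Node $k$ therefore obtains $\hat v$ with angular error at most $3uk/L\le3/2<\pi/2$. It outputs the sign of the inner product of $\hat v$ with the direction of its own leaf, and all other nodes output $0$. This sign is positive on cis and negative on trans. ∎
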